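# The Optimal Cost of Action-Manipulation Attacks Against Agents with an Unknown Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who overwrites the actions of a reinforcement learning (RL) agent can steer it into a set of target policies. For continuous actions, Luo, Yang, Zhou and Wang take this set to be all policies within a radius $r_a$ of a given one, and give a white-box attack whose cost is proportional to the agent's regret $R$. Their analysis requires the agent to compete with the *best* policy of the target set. We consider an agent that optimizes over its own class of Lipschitz policies, which is unknown to the attacker and contains *some* policy of the target set. For $d$-dimensional states and $T$ steps, we prove that every attacker can be forced to incur cost plus loss
$$\tilde\Omega\Big(R+\min\big\{r_aT,\;T^{\frac d{d+1}}R^{\frac1{d+1}}\big\}\Big),$$
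even if it knows the environment. We also give an attack that matches this bound up to logarithmic factors for every fixed episode length. A polynomial separation from $R$ persists when the agent can approximate the target policy with vanishing error and only gross deviations count as loss.

## 1 Introduction

In an action-manipulation attack, the adversary replaces some of the agent's actions during training. It wants the agent to adopt a chosen behavior after few replacements. Luo et al. [1] brought provable attacks of this kind to continuous state and action spaces. Since a continuous-action agent cannot be expected to reproduce a prescribed policy exactly, they accept every action within distance $r_a$ of the target. Their oracle attack leaves these actions alone and replaces all others by the worst action. The best acceptable policy $\pi^o$ then becomes optimal, and the cost is $O(R/\Delta)$ for a gap $\Delta$.

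This argument measures regret against $\pi^o$, which may be as hard to represent as the target itself. An agent with a fixed policy architecture can only be asked to compete with the policies of that architecture. Such a class ties the actions at different states together, so gains inside the target radius at some states can pay for punishments at others. The attacker must then interfere with acceptable actions too, without knowing which of them the agent can do without. Two questions follow: **1) Can an agent that represents only some acceptable policy still be attacked at sublinear cost? 2) Can the cost remain proportional to its regret?**

The answers are yes and no. Our contributions are:

- We prove that cost plus loss is $\tilde\Omega(R+\min\{r_aT,T^{d/(d+1)}R^{1/(d+1)}\})$ for every attacker, white-box or black-box (Theorem 2).
- We give the *ratchet attack*, a white-box attack that attains this rate in episodic environments with a gap and action-Lipschitz $Q$-values (Theorem 1).
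- We show that the separation does not depend on policies near the boundary of the target set (Theorem 3).

## 2 Related Work

Liu and Lai [2] gave tabular action-poisoning attacks, including a white-box attack that applies the worst action with a chosen probability. The closest work is [1], whose threat model we use. Rangi et al. [3] showed that action manipulation alone can be infeasible. For combined reward and action manipulation they obtained a tight cost, of the same order as the victim's regret. Aguilar Escamilla et al. [4] characterized when reward poisoning is feasible in linear MDPs. In these works the victim competes with an optimal policy of the attacked environment.

Banihashem et al. [5] studied set-valued targets in reward design and proved NP-hardness. Our obstruction is informational. Tschiatschek et al. [6] taught an inverse RL learner with unknown constraints. Their learner responds to demonstrations by an exact projection, and their teacher sees its exact feature expectations. Lin and Chen [7] reduced principal–agent problems with a learning agent to approximate best response, with the agent's action set known. To our knowledge, the attack cost for an unknown policy class has not been determined before.

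| Work | Target | Agent competes with | Attacker knows MDP | Bound for fixed $H,\Delta,r_a$ |
|---|---|---|---|---|
| LCB-H [2] | one policy | all policies | no | $\tilde O(R+\lvert S\rvert\lvert A\rvert)$ |
| Oracle [1] | set | all policies | yes | $O(R)$ |
| LCBT [1] | set | all policies | no | $\tilde O(R+MT^E)$ |
| **This paper** | set | unknown Lipschitz class | yes | $\tilde\Theta(T^{d/(d+1)}R^{1/(d+1)})$ |

*Table 1: Action-manipulation bounds. In LCBT, $M$ counts state cells and $E<1$ depends on the action partition.*

Our hard policy class is modeled on Derrida's random energy model [8]. The idea of sampling from a random codebook so that the output has a prescribed law is borrowed from channel simulation, as in Li and El Gamal [9]. Our attack combines the randomized punishment of [2] with the telescoping used in potential-based shaping [10].

## 3 Preliminaries and Problem Formulation

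**Notations and Preliminaries:** The MDP has state space $S=[0,1]^d$ with the maximum norm, a compact action set $A$ in a finite-dimensional normed space, rewards in $[0,1]$, transition kernels $P_h$ and initial distribution $\mu$. There are $K\ge2$ episodes of $H$ steps, and $T=KH$. Policies are deterministic and Borel measurable. The values $V^\pi_h$ and $Q^\pi_h$ refer to the unattacked MDP. We write $\log$ for $\log_2$.

**Threat Model Description:** Given a policy $\pi^\dagger$ and a radius $r_a\in[0,1]$, let
$$\mathcal A^\dagger_h(s)=\{a\in A:\|a-\pi^\dagger_h(s)\|\le r_a\},\qquad \Pi^\dagger=\{\pi:\pi_h(s)\in\mathcal A^\dagger_h(s)\text{ for all }h,s\}.$$

- **Attacker's Knowledge:** It knows the MDP, the target, $K$ and the regret budget $R$. It observes states, rewards and the agent's actions $a^k_h$. It does not know the agent's policy class $\Pi$.
- **Attacker's Capability:** Before episode $k$ it chooses a rule $\Phi^k$, using its past observations and private randomness. The rule is a randomized map from the history of the current episode, including $a^k_h$, to the executed action $\tilde a^k_h$. Acceptable actions may be replaced too.
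- **Attacker's Goal:** It minimizes the cost $|\tau|$ and the loss $|\alpha|$, where $\tau=\{(k,h):\tilde a^k_h\ne a^k_h\}$ and $\alpha=\{(k,h):a^k_h\notin\mathcal A^\dagger_h(s^k_h)\}$.

The agent picks $\pi^k\in\Pi$ before the initial state is drawn. Its choice may be random and may depend on the past and on $\Phi^k$. Let $J_k(\pi)$ be the expected return of $\pi$ under $\Phi^k$, with $s_1\sim\mu$. As in the main theorems of [1, 2], we constrain the agent through its dynamic regret. It is an *$R$-agent* if
$$\mathbb E\sum_{k=1}^K\Big[\sup_{\pi\in\Pi}J_k(\pi)-J_k(\pi^k)\Big]\le R.$$

**Assumption 1.** There are $\Delta,L>0$ such that for all $\pi\in\Pi^\dagger$, $h$ and $s$, we have $V^\pi_h(s)-\min_aQ^\pi_h(s,a)\ge\Delta$, and $Q^\pi_h(s,\cdot)$ is $L$-Lipschitz.

**Assumption 2.** $\Pi\cap\Pi^\dagger\neq\emptyset$, and $\pi_h$ is $1$-Lipschitz for all $\pi\in\Pi$ and all $h$.

Assumption 1 imposes the gap and action-smoothness conditions of [1] on every acceptable policy, since any one of them may be the only one in $\Pi$.

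**Attack Scenario Analysis:** The oracle attack and LCBT can fail under these assumptions, as can every attack that leaves acceptable actions alone. Let $H=1$, $A=[0,1]$, $\pi^\dagger\equiv\frac12$ and $r_a=\frac14$, and let the reward equal the action. Take two states at distance $1$, with probabilities $0.9$ and $0.1$. Let $\Pi=\{\pi^\dagger,\pi'\}$, where $\pi'$ plays $\frac34$ at the first state and $1$ at the second. Any such attack gives $J_k(\pi')\ge0.675>J_k(\pi^\dagger)$. An agent with zero regret therefore always plays $\pi'$, and $\mathbb E|\alpha|=T/10$.

## 4 Attack Strategy and Analysis

### 4.1 The Ratchet Attack

The attacker keeps a set of allowed actions at each state and makes the agent indifferent among them. This is expensive while the sets are wide. It therefore narrows them at random times, around actions that the agent has just chosen.

**Allowed Actions:** For each $h$ the attacker stores a finite set $\mathcal C_h\subset S\times A$ of *anchors*. The allowed actions are
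$$\mathcal B_h(s)=\big\{a\in\mathcal A^\dagger_h(s):\|a-a'\|\le\|s-s'\|\text{ for all }(s',a')\in\mathcal C_h\big\}.$$

**Reference Policies:** Define $\hat\pi$ backward in $h$, and write $\hat V,\hat Q$ for its values. The action $\hat\pi_h(s)$ minimizes $\hat Q_h(s,\cdot)$ over $\mathcal B_h(s)$, and equals $\pi^\dagger_h(s)$ if that set is empty. Thus $\hat\pi\in\Pi^\dagger$. Let $\pi^-_h(s)$ minimize $\hat Q_h(s,\cdot)$ over $A$. Measurable minimizers exist because $A$ is compact and the objectives and constraints are measurable in $s$ and continuous in $a$. Put
$$G_h(s)=\hat V_h(s)-V^{\pi^-}_h(s),\qquad \Gamma=H^{2Lr_a/\Delta},\qquad\gamma=\Delta/\Gamma .$$
To *take over* with a policy means to execute it from the current step to the end of the episode, whatever the agent plays.

> **Algorithm 1: the ratchet attack with rate $p\in[0,1]$.** Start with no anchors. In each episode $k$:
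>
> 1. Compute $\hat\pi$, $\pi^-$ and $G$. Set $w=1$.
> 2. At each step $h$, until a takeover occurs, observe the state $s$ and the agent's action $a$.
>    - If $a\in\mathcal B_h(s)$, put $e=\hat Q_h(s,a)-\hat V_h(s)$ and $q=e/(e+G_h(s))$. With probability $q$, take over with $\pi^-$. Otherwise execute $a$ and set $w\leftarrow w/(1-q)$.
>    - If $a\notin\mathcal B_h(s)$, take over. Use $\pi^-$ with probability $\gamma w(H-h+1)/G_h(s)$, and $\hat\pi$ otherwise.
> 3. After the episode, draw a fresh $\chi_k\sim\mathrm{Bernoulli}(p)$. If $\chi_k=1$, add $(s^k_h,a^k_h)$ to $\mathcal C_h$ for every $h$.

Run a policy $\pi$ in the *unattacked* MDP, and let $\sigma$ be the first step at which its action is not allowed by the anchors of episode $k$. Set $\sigma=H+1$ if there is no such step. The *violation* of $\pi$ is $v_k(\pi)=\mathbb E[H+1-\sigma]$. Under the attack, the agent's preferences depend on this quantity alone.

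**Lemma 1.** *Under Assumption 1, Algorithm 1 is well defined, and every policy $\pi$ satisfies $J_k(\pi)=\mathbb E_{s\sim\mu}\hat V_1(s)-\gamma v_k(\pi)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $H\le R\le T$. Against every $R$-agent, the ratchet attack satisfies*
$$\mathbb E|\tau\cup\alpha|\le\begin{cases}(\Gamma R+2Lr_aT)/\Delta&\text{if }p=0,\\[4pt] \dfrac{2\Gamma+C_dL}{\Delta}\,T^{\frac d{d+1}}R^{\frac1{d+1}}&\text{if }p=\frac1K\,(T/R)^{\frac d{d+1}},\end{cases}$$
*where $C_d=8$ for $d\ge2$ and $C_1=4(1+\ln K)$.*

The proofs are in Appendices B and C.

**Remark 1.** The cost is sublinear whenever $R$ is polynomially sublinear. If the attacker is told one policy of $\Pi\cap\Pi^\dagger$, it can use that policy as its target with radius $0$ and $p=0$. Theorem 1 then gives the oracle bound $R/\Delta$. The larger bounds below are therefore due entirely to not knowing $\Pi$.

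### 4.2 Lower Bounds

**Hard Environment:** Let $A=[0,1]$ and $\pi^\dagger\equiv\frac12$. The reward equals the executed action, and the state stays fixed within an episode. For $r_a\le\frac14$, Assumption 1 holds with $\Delta=\frac14$ and $L=1$. Only $\mu$ remains to be chosen.

**Hard Policy Class:** The class is random and arranged in levels. Level $j$ contains $2^j$ policies with independent random patterns on the frequent states. Level $0$ is acceptable, and higher levels leave the target set on rare states. Climbing one level costs the agent very little and doubles its options. Whatever the attacker does, the agent therefore has many nearly optimal policies, and mixing over them reveals almost nothing about the class. The attacker must keep paying to equalize the random patterns, or else accept the loss at the high levels.

Our main theorem follows. Here $c>0$ is an absolute constant.

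**Theorem 2.** *Let $d\ge1$, $H\le R\le T$ and $0<r_a\le\frac14$. There is an initial distribution for the hard environment with the following property. For every attacker, there are a finite class $\Pi$ satisfying Assumption 2 and an $R$-agent such that*
$$\mathbb E\big[|\tau|+|\alpha|\big]\ \ge\ c\left(R+T\min\Big\{r_a,\Big(\frac{R}{T\log K}\Big)^{\beta}\Big\}\right),\qquad\beta=\frac1{d+1}.\tag{1}$$

**Remark 2.** Theorems 1 and 2 match up to logarithms and the factor $\Gamma=H^{8r_a}$. This factor is bounded if $H$ is fixed or $r_a=O(1/\log H)$. In the hard environment, the $Q$-function of $\pi^o$ is linear in the action and independent of the state. For fixed $H$, the bounds of [1] there read $O(R)$ and $\tilde O(R+T^{1/3})$, in every dimension. No attack extends either bound to an unknown policy class. For fixed $r_a$ and $R=\sqrt T$, the optimal rate is $T^{1-1/(2d+2)}$ instead of $\sqrt T$. Once $d\ge\log K$, the lower bound is $\Omega(r_aT)$ even for $R=H$.

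The policies used for Theorem 2 leave the target set only slightly. The next result shows that this is not the source of the separation.

**Theorem 3.** *With $\beta=\frac{d+1}{d^2+d+1}$, Theorem 2 holds with two additions:*

1. *$\Pi$ contains a policy within $\min\{r_a,(R/(T\log K))^\beta\}$ of $\pi^\dagger$ at every state.*
2. *The loss counts only the steps at which the agent's action is at distance $\frac12$ from the target action.*

Both theorems are proved in Appendix G, from three lemmas in Appendices D–F.

## 5 Conclusion

A target radius is meant to accommodate agents that cannot reproduce the target exactly. If the attacker does not know which acceptable policies the agent can represent, the optimal cost rises from $R$ to $T^{d/(d+1)}R^{1/(d+1)}$, up to logarithms and for fixed $H$ and $r_a$. This happens even in a known environment whose rewards do not depend on the state.

## Appendix A. Limitations and Broader Impacts

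**Limitations:** The agent in our lower bounds uses the current attack rule. The bounds therefore limit what can be deduced from a regret guarantee, and make no claim about a particular algorithm such as DDPG. They apply a fortiori to black-box attackers and to static regret. The matching attack, however, uses the MDP, a bound on dynamic regret, and memory within an episode. We do not know whether the factor $\Gamma$ is necessary. We also do not know the optimal exponent when the class is only promised to contain a policy a fixed margin inside the target set.

**Broader Impacts:** The lower bounds show that keeping the policy class private can raise the cost of poisoning. The upper bound limits that protection in low dimension.

## Appendix B. Proof of Lemma 1

Since $\hat\pi\in\Pi^\dagger$, Assumption 1 gives
$$G_h(s)=\hat V_h(s)-\hat Q_h(s,\pi^-_h(s))+P_hG_{h+1}(s,\pi^-_h(s))\ge\Delta+P_hG_{h+1}(s,\pi^-_h(s)).$$
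With $G_{H+1}=0$, induction yields
$$G_h(s)\ge(H-h+1)\Delta.\tag{2}$$

Let $D_h(s)$ be the distance from $s$ to the nearest state in $\mathcal C_h$, or $\infty$ if $\mathcal C_h$ is empty. The set $\mathcal B_h(s)$ has diameter at most $2\min\{r_a,D_h(s)\}$. If $a\in\mathcal B_h(s)$, then $\hat\pi_h(s)$ minimizes $\hat Q_h(s,\cdot)$ on that set, so
$$0\le e\le2L\min\{r_a,D_h(s)\}.\tag{3}$$

Put $\omega=2Lr_a/\Delta$. By (2) and (3), step $h$ multiplies $w$ by $1+e/G_h(s)\le1+\omega/(H-h+1)$. On entering any step $h\le H$, we thus have
$$w\le\exp\Big(\omega\sum_{i=2}^H\frac1i\Big)\le\Gamma.$$
Hence $\gamma w(H-h+1)/G_h(s)\le1$, and the algorithm is well defined.

Fix $\pi$. Set $u_{H+1}=0$. Set $u_h(s)=H-h+1$ if $\pi_h(s)\notin\mathcal B_h(s)$, and $u_h(s)=P_hu_{h+1}(s,\pi_h(s))$ otherwise. Then $v_k(\pi)=\mathbb E_\mu u_1$.

Suppose that step $h$ is entered in state $s$, with weight $w$ and no earlier takeover. We claim that the expected remaining reward is $\hat V_h(s)-\gamma wu_h(s)$. This holds at $h=H+1$, and we proceed backward.

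If $a=\pi_h(s)$ is not allowed, the takeover yields
$$\hat V_h(s)-\frac{\gamma w(H-h+1)}{G_h(s)}\,G_h(s)=\hat V_h(s)-\gamma wu_h(s).$$
If $a$ is allowed, the induction hypothesis gives
$$q\big(\hat V_h(s)-G_h(s)\big)+(1-q)\Big(\hat V_h(s)+e-\frac{\gamma w}{1-q}P_hu_{h+1}(s,a)\Big).$$
This equals $\hat V_h(s)-\gamma wu_h(s)$ because $qG_h(s)=(1-q)e$. Taking $h=1$ and $w=1$ proves the lemma. ∎

## Appendix C. Proof of Theorem 1

**Violations.** Let $v^*_k=\inf_{\pi\in\Pi}v_k(\pi)$ and $b_k=v_k(\pi^k)-v^*_k\ge0$. Lemma 1 gives $\mathbb E\sum_kb_k\le R/\gamma$. Assumption 2 gives $v_1^*=0$.

Suppose that $\chi_k=1$. Since $\pi^k_h$ is $1$-Lipschitz, $\|\pi^k_h(s)-a^k_h\|\le\|s-s^k_h\|$ for every $s$. The new anchors thus exclude no action of $\pi^k$, and
$$v^*_{k+1}\le v_{k+1}(\pi^k)=v_k(\pi^k)=v^*_k+b_k.$$
If $\chi_k=0$, then $v^*_{k+1}=v^*_k$. The coin $\chi_k$ is independent of $b_k$, so $\mathbb Ev^*_k\le pR/\gamma$ for all $k$. Therefore
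$$\mathbb E\sum_kv_k(\pi^k)\le(1+pK)R/\gamma.\tag{4}$$

**Takeovers.** Every step in $\tau\cup\alpha$ occurs during a takeover, and a takeover starting at step $h$ lasts $H-h+1$ steps. Couple episode $k$ with an unattacked run of $\pi^k$, so that the two agree until the takeover. A takeover caused by a disallowed action then starts at $\sigma$. Such takeovers contribute at most $v_k(\pi^k)$ steps in conditional expectation.

Write $D^k_h=D_h(s^k_h)$, computed with the anchors of episode $k$. By (2) and (3), an allowed action at step $h$ contributes at most
$$q(H-h+1)\le\frac e\Delta\le\frac{2L}\Delta\min\{r_a,D^k_h\}.$$

**Distance to the anchors.** Fix $h$ and $u\in(0,1]$, and partition $S$ into $\lceil1/u\rceil^d\le(2/u)^d$ cubes of side at most $u$. Each episode with $D^k_h>u$ and $\chi_k=1$ puts an anchor in a cube that had none. By independence of the coin,
$$p\sum_k\mathbb P(D^k_h>u)\le(2/u)^d.$$
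Put $n=pK$. Integrating over $u$, summing over $h$ and adding (4), we obtain
$$\mathbb E|\tau\cup\alpha|\le\frac{\Gamma(1+n)R}{\Delta}+\frac{2LT}{\Delta}\int_0^{r_a}\min\Big\{1,\frac{(2/u)^d}{n}\Big\}\,du.$$

For $n=0$ the integrand is read as $1$, which gives the first bound. For the second, $n=(T/R)^{d/(d+1)}\in[1,K]$. Splitting the integral at $u=2n^{-1/d}$ bounds it by $4n^{-1/d}$ if $d\ge2$, and by $2(1+\ln K)/n$ if $d=1$. Finally, $nR=Tn^{-1/d}=T^{d/(d+1)}R^{1/(d+1)}$. ∎

## Appendix D. The Construction and Proof of Lemma 2

Let $\ell=\lceil14\log K\rceil$. The construction has parameters $\rho\in(0,r_a]$ and integers $N\ge1$ and $m\ge\ell$, which are fixed in Appendix G. Put
$$\epsilon=\rho/30,\qquad\kappa=\epsilon/m.$$
The distribution $\mu$ gives mass $(1-\epsilon)/N$ to each of $N$ *main states* $y_1,\dots,y_N$. It gives mass $\kappa$ to each of $m$ *side states*.

A *ladder* is a sequence $g_0,\dots,g_{N+\ell}$ of maps from the side states to $A$ with the following properties.

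- **(P1)** The values of $g_0$ are acceptable.
- **(P2)** Consecutive maps differ on at most one state.
- **(P3)** For $j\ge N/10$, the map $g_j$ is constant and equal to a fixed unacceptable action $a^\times$.
- **(P4)** The maps take at most $K^5$ distinct values in total.

Let $\alpha^\times\subseteq\alpha$ be the set of steps at which the agent plays $a^\times$.

For $(x,j)\in\Omega=\{0,1\}^N\times\{0,\dots,N+\ell\}$, let $\pi_{x,j}$ play $\frac12+\rho x_i$ at $y_i$ and follow $g_j$ on the side states, at every step. We call $j$ the *level*. Give $\Omega$ the measure $\lambda(x,j)=2^{j-N}$.

Fix an attack rule $\Phi$, and consider an episode in which the state is $s$ and the agent always plays $a$. Let $f(s,a)\in[0,1]$ be the expected return divided by $H$. Let $z(s,a)$ be the expected fraction of manipulated steps. An unmanipulated step has reward $a$, so
$$|f(s,a)-a|\le z(s,a).\tag{5}$$
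The return of $\pi_{x,j}$ divided by $H$ splits as $F(x,j)=F_1(x)+F_2(j)$, the contributions of the main and side states. By the choice of $\mu$ and (P2),
$$0\le F_2\le\epsilon,\qquad|F_2(j+1)-F_2(j)|\le\kappa.\tag{6}$$
Let $t$ be the largest value of $F$ with $\lambda\{F\ge t\}\ge K^{-3}$. Define
$$B=\{F\ge t-\kappa\ell\},\qquad\Lambda=\lambda(B).$$

**Lemma 2.** *For every rule $\Phi$:*

1. *$\lambda\{F>t\}<K^{-3}$;*
2. *$\Lambda\ge K^{11}$;*
3. *$\max F_1-F_1(x)\le2\epsilon$ for all $(x,j)\in B$.*

**Proof:** Part 1 follows from the maximality of $t$.

For part 2, suppose first that $\{F\ge t\}$ contains a point $(x,j)$ with $j\ge N$. By (6), $B$ contains $(x,N+\ell)$, whose measure is $2^\ell$. Otherwise, raise the level of every point of $\{F\ge t\}$ by $\ell$. The resulting set lies in $B$ by (6), and its measure is at least $2^\ell K^{-3}$. In both cases $\Lambda\ge K^{11}$.

For part 3, every point of level $N$ has measure $1$, so $t\ge\max F_1+F_2(N)$. For $(x,j)\in B$ it follows that
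$$\max F_1-F_1(x)\le F_2(j)-F_2(N)+\kappa\ell\le2\epsilon,$$
where we used $m\ge\ell$. ∎

## Appendix E. Proof of Lemma 3

The *ideal agent* responds to $\Phi$ by drawing $(x,j)\in B$ with probability $\lambda(x,j)/\Lambda$ and playing $\pi_{x,j}$.

**Lemma 3.** *Against the ideal agent, every attacker has $\mathbb E[|\tau|+|\alpha^\times|]\ge\epsilon T/2$.*

**Proof:** Fix the rule of one episode, and let $B_j=\{x:(x,j)\in B\}$. Call a level *thin* if $j<N/10$ and $|B_j|\le2^{0.8N}$. The points of $B$ at thin levels have total measure at most $\sum_{j<N/10}2^{j-0.2N}\le2$. By Lemma 2, the drawn level is thin with probability at most $1/2$. It suffices to show that, conditionally on any other level, the expected cost plus loss per step is at least $\epsilon$.

If $j\ge N/10$, then by (P3) the agent plays $a^\times$ on all side states. These have total mass $\epsilon$, as required.

Otherwise $x$ is uniform on a set of more than $2^{0.8N}$ points. Under this law, let $\pi_i=\min\{\mathbb P(x_i=0),\mathbb P(x_i=1)\}$ and $\bar\pi=\frac1N\sum_i\pi_i\le\frac12$. Subadditivity of entropy and concavity of the binary entropy $h_2$ give $h_2(\bar\pi)\ge0.8$. Since $h_2(1/5)<0.73$, we have $\bar\pi\ge1/5$.

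For $b\in\{0,1\}$, write $f_i(b)=f(y_i,\frac12+\rho b)$ and $z_i(b)=z(y_i,\frac12+\rho b)$. Let $C$ be the conditional expected fraction of manipulated steps. Each value of $x_i$ has probability at least $\pi_i$, so
$$C\ge\frac{1-\epsilon}N\sum_i\pi_i\big(z_i(0)+z_i(1)\big),$$
$$\mathbb E[\max F_1-F_1(x)]\ge\frac{1-\epsilon}N\sum_i\pi_i\,|f_i(1)-f_i(0)|.$$
By (5), $z_i(0)+z_i(1)+|f_i(1)-f_i(0)|\ge\rho$. Adding the two inequalities and using part 3 of Lemma 2 gives
$$C+2\epsilon\ge(1-\epsilon)\rho\,\bar\pi\ge\rho/10=3\epsilon.$$
Thus $C\ge\epsilon$. Summing over episodes proves the lemma. ∎

## Appendix F. Proof of Lemma 4

**Lemma 4.** *For every attacker, there are a class $\Pi\subseteq\{\pi_{x,j}\}$ containing a policy of level $0$ and a $(T\kappa\ell)$-agent such that*
$$\mathbb E[|\tau|+|\alpha^\times|]\ge\rho T/60-2H.$$

**Proof:** Form a random list $Z$, with repetitions, by drawing $2^j$ independent uniform points from each level $j$. Let $\Pi$ consist of the listed policies. It always contains a policy of level $0$. For a fixed set $U\subseteq\Omega$, the number of entries in $U$ is a sum of independent Bernoulli variables. Its mean is $\lambda(U)$, and its variance is at most $\lambda(U)$.

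The *real agent* responds to $\Phi$ as follows. If some entry of $Z$ lies in $B$ and no entry has $F>t$, it plays a uniformly random entry that lies in $B$. Otherwise it plays the first entry that maximizes $F$ over $Z$. Its regret is at most $H\kappa\ell$ in the first case and $0$ in the second. It is therefore a $(T\kappa\ell)$-agent for every $Z$.

*One episode.* The episode depends on the agent's policy only through the pair $(s,a)$ of the state and the action played there. Let $\delta(\Phi,Z)$ be the total variation distance between the laws of this pair under the real and ideal agents. We claim that for every fixed $\Phi$,
$$\mathbb E_Z\,\delta(\Phi,Z)\le2K^{-3}.\tag{7}$$

By part 1 of Lemma 2, some entry has $F>t$ with probability less than $K^{-3}$.

Fix $s$ in the support of $\mu$. For each action $a$, let $U_a=\{(x,j)\in B:\pi_{x,j}(s)=a\}$. Let $X_a$ count the entries in $U_a$, and put $X=\sum_aX_a$. The ideal agent plays $a$ at $s$ with probability $\lambda(U_a)/\Lambda$.

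Suppose that no entry has $F>t$. If $X>0$, the real agent plays $a$ with probability $X_a/X$, and
$$\frac12\sum_a\Big|\frac{X_a}X-\frac{\lambda(U_a)}\Lambda\Big|\le\frac{|X-\Lambda|+\sum_a|X_a-\lambda(U_a)|}{2\Lambda}\le\frac1\Lambda\sum_a|X_a-\lambda(U_a)|.$$
If $X=0$, the last expression equals $1$, so it still bounds the total variation distance. By (P4), at most $K^5$ sets $U_a$ are nonempty. The variance bound, the Cauchy–Schwarz inequality and part 2 of Lemma 2 bound the expectation of this expression by
$$\frac1\Lambda\sum_a\sqrt{\lambda(U_a)}\le\sqrt{K^5/\Lambda}\le K^{-3}.$$
Averaging over $s$ proves (7).

*All episodes.* Fix $Z$, and run the attacker against both agents with the same private randomness. While the two runs agree, they use the same rule, and we couple their next pairs $(s,a)$ maximally. The probability that they ever disagree is at most
$$\sum_k\mathbb E_{\rm ideal}\,\delta(\Phi^k,Z).$$
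The law of the ideal run does not depend on $Z$. By (7), the average of this sum over $Z$ is at most $2K^{-2}$. Fix a list $Z$ for which the sum is at most $2K^{-2}$.

Since $|\tau|+|\alpha^\times|\le2T$, its expectations in the two runs differ by at most $4T/K^2\le2H$. Lemma 3 completes the proof. ∎

## Appendix G. Proof of Theorems 2 and 3

**The term $R$.** For any $\mu$, let $\Pi$ consist of the constant policies $\frac12$ and $1$. In each episode the agent plays the policy $1$ with probability $R/T$, and a best response in $\Pi$ otherwise. Its expected regret is at most $R$, and it plays the action $1$ at least $R$ times in expectation. This gives the lower bound $R$ under the conditions of both theorems.

**Parameters.** Let $\beta$ be the exponent of the theorem being proved. Put
$$\eta=\frac R{T\ell},\qquad\theta=\eta^\beta\le1,\qquad\rho=\min\Big\{r_a,\frac\theta{324}\Big\},$$
$$n_1=\lceil80/\theta\rceil,\qquad n_2=\big\lceil(\theta/\eta)^{1/d}\big\rceil,\qquad N=n_1^d,\qquad m=n_2^d.$$
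Then $\rho\le1/(4n_1)$ and $m\ge\theta/\eta$. Since $\ell\le15\log K$ and $\beta\le1$, it suffices for (1) to prove a lower bound of order $R+\rho T$.

If $m<\ell$, then $\rho\le\theta<\ell\eta=R/T$, and the term $R$ suffices. Assume from now on that $m\ge\ell$. The agent of Lemma 4 is an $R$-agent, because
$$T\kappa\ell\le T\theta\ell/m\le T\ell\eta=R.$$

**States and policies.** The main states are the points of $[0,\frac14]^d$ with coordinates in $\{i/(4n_1):1\le i\le n_1\}$. The side states are the points of $[\frac34,1]^d$ with coordinates in $\{\frac34+i/(4n_2):1\le i\le n_2\}$.

Both ladders below take values in $[\frac12,1]$, and the values of any one $g_j$ differ by at most $1/(4n_2)$. The two grids are at distance at least $\frac12$, and $\rho\le1/(4n_1)$. Hence each $\pi_{x,j}$ is $1$-Lipschitz on the support of $\mu$.

Extend it to $S$ by $s\mapsto\min_{s'}\{\pi_{x,j}(s')+\|s-s'\|\}$, with $s'$ ranging over the support. Then clip the result to the interval between the smallest and largest original values. The extension is $1$-Lipschitz. By (P1) and $\rho\le r_a$, the extended policies of level $0$ lie in $\Pi^\dagger$. The class in Lemma 4 thus satisfies Assumption 2.

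**The ladder for Theorem 2.** Here $\theta/\eta=\theta^{-d}$, so $n_2=\lceil1/\theta\rceil\le n_1$ and $\rho\le1/(4n_2)$. Start from $g_0\equiv\frac12+r_a$. Raise the side states one at a time to $a^\times=\frac12+r_a+\rho$, and keep the map constant afterward. This takes $m\le(2/\theta)^d\le N/10$ moves and uses two values. So (P1)–(P4) hold.

**The ladder for Theorem 3.** Here $\theta/\eta=\theta^{-d^2/(d+1)}$, so $n_2\le2\theta^{-d/(d+1)}$. Start from $g_0\equiv\frac12$. Visit the side states cyclically, raising one of them by $1/(4n_2)$ in each move, until all equal $a^\times=1$. Keep the map constant afterward. The number of moves is
$$2n_2^{d+1}\le2^{d+2}\theta^{-d}\le(80/\theta)^d/10\le N/10.$$
This gives (P1)–(P3).

For (P4), we have $n_2=\lceil\eta^{-d/(d^2+d+1)}\rceil$, $\eta\ge1/(K\ell)$ and $\ell\le8K$. The number of values is therefore
$$2n_2+1\le2(K\ell)^{1/3}+3\le4K^{2/3}+3\le K^5.$$
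The policies of level $0$ take values in $[\frac12,\frac12+\rho]$, and $\alpha^\times$ counts only the action $1$. These are the two additional claims of Theorem 3.

**Combining the bounds.** In either case, Lemma 4 and the two-policy class give the lower bound
$$\max\Big\{R,\ \frac{\rho T}{60}-2H\Big\}\ \ge\ \frac34R+\frac14\Big(\frac{\rho T}{60}-2H\Big)\ \ge\ \frac R4+\frac{\rho T}{240},$$
where the last step uses $H\le R$. This proves (1) for both exponents. ∎
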